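# Low Rank Matrices without Incoherence: Spectral Detectability and Local Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MaCBetH algorithm of Saade, Krzakala and Zdeborová is predicted to detect a rank $r$ matrix with Gaussian factors from about $r$ random entries per row, yet it makes no use of the law of the factors. We ask whether its threshold can also be freed from that law, for square matrices of which we assume only that the rank is at most $r$ and that no entry is zero. With a single temperature, the linear threshold is lost. Measured by its stability criterion, MaCBetH has no finite worst-case threshold even at rank two. If its $\tanh$ is replaced by any odd function with a bounded number of monotone pieces, the best worst-case threshold is attained by the sign function and lies between $\lfloor (r+1)^2/4\rfloor$ and $r^2$. We then give each row and column its own temperature, fitted to the revealed entries in polynomial time, and prove that a linear bound returns. For any fixed density of at least $Cr$ entries per row, with $C$ a large absolute constant, the Bethe Hessian has a negative eigenvalue with high probability, and it has none if the signs of the entries are randomized. From $O(r)$ entries per row we also approximate most rows, on most columns, to any fixed relative error in a weighted norm computed from the data.

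## I. Introduction

How many entries of a large matrix must be seen before its low rank leaves a trace in a spectrum? For a rank $r$ matrix with Gaussian factors, Saade, Krzakala and Zdeborová [1] used the cavity method to find a threshold of $C(r)r$ entries per row, with $C(r)\to1$. Their algorithm, MaCBetH, reads the revealed entries as the couplings of an Ising model, sets the temperature from the data, and looks for negative eigenvalues of the Bethe Hessian. The algorithm is non-parametric, but its analysis is Gaussian.

Our first question is what the threshold becomes for the *worst* matrix of rank $r$. For a method that is linear in the entries it is infinite, since a few heavy rows can carry all the weight. MaCBetH, however, passes the entries through a saturating function, so a bound depending on the rank alone is conceivable. Our second question is whether some Bethe Hessian keeps a threshold *linear* in the rank, with no assumption on incoherence, conditioning or the size of the entries.

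We answer both for square matrices with no zero entry. In terms of the stability criterion behind MaCBetH, the worst-case threshold is infinite for $\tanh$ when $r\ge2$, and of order $r^2$ for the best piecewise monotone replacement (Theorem 2). With one temperature for each row and each column, $O(r)$ entries per row suffice (Theorem 1). The main difficulty is that these $2n$ temperatures are fitted to only $O(rn)$ entries and may span arbitrarily many orders of magnitude. We show that they nevertheless make the unseen matrix incoherent, apart from a small fraction of its rows and columns. This also gives a reconstruction guarantee in a weighted norm (Theorem 3).

Sec. II sets up the problem and reviews earlier work. Sec. III gives the algorithm and explains why one temperature is not enough. Sec. IV contains the proofs for detection, and Sec. V treats reconstruction.

## II. Problem definition and relation to other works

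Let $M$ be a real $n\times n$ matrix of rank at most $r$ with no zero entry. Some condition of the last kind is needed, since a matrix with a single nonzero entry is almost never seen. Each position belongs to the revealed set $E$ independently, with probability $p=\epsilon/n$. We view $E$ as a bipartite graph whose $2n$ vertices are the rows and columns. To *detect* $M$ is to distinguish its revealed entries from entries with the same magnitudes and independent uniform signs.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product. The Bethe Hessian of couplings $(W_e)_{e\in E}$ is the symmetric $2n\times2n$ matrix whose nonzero entries are

$$
H_{vv}=1+\sum_{e\in E,\ e\ni v}\sinh^2W_e,\qquad H_{ij}=-\tfrac12\sinh(2W_{ij})\quad\text{for }(i,j)\in E. \tag{1}
$$

MaCBetH takes $W=\beta M$, where $\beta$ solves $\sum_E\tanh^2(\beta M_{ij})=n$.

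At bounded $\epsilon$, Keshavan, Montanari and Oh [2] control the error of a trimmed singular value decomposition relative to the largest entry of $M$. Bordenave, Coste and Nadakuditi [3] and Stephan and Massoulié [4] establish sharp spectral thresholds. These depend on the matrix and are not bounded in terms of its rank. Exact completion takes order $\mu rn\log n$ entries at incoherence $\mu$ [5].

The closest result without incoherence is that of Kelner, Li, Liu, Sidford and Tian [6]. They complete 99% of the rows and columns of any rank $r$ matrix, to high accuracy, from $rn^{1+o(1)}$ entries. Their conclusion is stronger than our Theorem 3, but their number of entries per row grows with $n$. Ours is a constant multiple of $r$.

Rescaling rows and columns is an established idea. It has been used for coherent completion [7, 8], and for rank estimation in fully observed count matrices [9]. Our fitting procedure is a variant of Sinkhorn scaling, whose connection with matchings is classical [10]. What is new here, to our knowledge, is that a scaling learned from $O(r)$ entries per row works for every rank $r$ matrix without zero entries, and that a single temperature costs a further factor of order $r$.

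## III. Algorithm and motivation

### A. The Bethe Hessian with local temperatures

Give row $i$ and column $j$ inverse temperatures $\beta_i,\gamma_j>0$, called temperatures for short, and set

$$W_{ij}=\beta_i\gamma_jM_{ij}.$$

The matrix $W$ has the same rank as $M$. The *load* of a set of positions is the sum of $W_{ij}^2$ over its revealed elements. For $0<\theta\le1/2$, the temperatures are *$\theta$-balanced* if every row and column has load at most $1/9$ and the total load is at least $(1-\theta)n/9$. Thus the single equation for $\beta$ is replaced by an approximate equation at every vertex.

**Algorithm** (with parameter $\theta$, and $\rho=1-\theta/4$)

1. Start with all temperatures equal and total load $1$.
2. While some row or column has load above $1/9$, multiply its temperature by $\sqrt\rho$.
3. If the total load is below $(1-\theta)n/9$, divide every $\beta_i$ by $\sqrt\rho$ and return to step 2.
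4. Build $H$ from (1), and report low rank if it has a negative eigenvalue.

Steps 1–3 use neither the rank nor the signs of the entries. Put $\kappa=\sum_EM_{ij}^2/\min_EM_{ij}^2$, so that $\ln\kappa$ is polynomial in the bit size of the input.

**Theorem 1.** *Let $M$ be an $n\times n$ matrix of rank at most $r$ with no zero entry. Let $250000\,r\le\epsilon\le n$ and $\theta=1/2$.*

*(a) With probability at least $1-e^{-n}$, the algorithm stops after $O(n(1+\ln\kappa))$ updates, and every $\theta$-balanced choice of temperatures satisfies*

$$\lambda_{\min}(H)\le\frac98-\frac1{260}\sqrt{\frac\epsilon r}<0 .$$

*(b) If the signs of the revealed entries are replaced by independent uniform signs, the matrix $H$ built by the algorithm is positive definite with probability tending to one as $n\to\infty$ at fixed $\epsilon$, uniformly in $M$.*

We have not optimized the constants. The absence of zeros is used only to find a large matching among the nonzero revealed entries. At fixed $r$ and large $n$, the algorithm therefore also detects a block diagonal matrix with $r$ equal blocks of the form $(s_it_j)$, where $s_i,t_j$ are random signs.

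On this example no test improves on the linear order. For $\epsilon<r$, the nonzero revealed entries form a subcritical random graph, which is a forest with probability bounded away from zero. On a forest, the products $s_it_j$ are independent uniform signs.

### B. Motivation from the limits of a single temperature

Call an odd function $f:\mathbb R\to(-1,1)$ a *response*. It defines couplings through $\tanh W_{ij}=f(M_{ij})$, and MaCBetH uses $f(x)=\tanh\beta x$. For an $a\times b$ matrix $B$, let $\nu(B)=\|B\|/\sqrt{ab}$, and put

$$\mu_f=\nu\big(f(M)\big),\qquad\lambda_f=\nu\big(f(M)\circ f(M)\big).$$

In [1] the threshold is located by asking that the retrieval instability occur before the spin glass instability. For a general matrix, this criterion takes the form

$$\epsilon\lambda_f\le1<\epsilon\mu_f. \tag{2}$$

Repeating all rows, or all columns, equally often leaves $\nu$ and the rank unchanged. Any example can thus be made square and arbitrarily large.

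In that limit, (2) has a rigorous spectral meaning [4], which our proofs do not use. Let $\vartheta=\max(\sqrt{\epsilon\lambda_f},\max|f(M_{ij})|)$. The non-backtracking matrix with weights $f(M_{ij})$ has an outlier at $\epsilon\mu_f$ if $\epsilon\mu_f>\vartheta$, and otherwise has spectral radius at most $\vartheta+o(1)$.

We say that $f$ has *$V$ pieces* if $(0,\infty)$ splits into $V$ intervals on each of which $f$ is monotone. This allows saturation, clipping, and discarding large or small entries. Some restriction is needed: if the entries of $M$ have distinct magnitudes, an unrestricted $f$ can turn $M$ into any pattern at all. Finally, define

$$\epsilon_*(r)=\sup\big\{\nu(\operatorname{sign}M)^{-2}:\ \operatorname{rank}M\le r,\ M\text{ has no zero entry}\big\}.$$

**Theorem 2.** *Among matrices of any size with no zero entry, the following hold.*

*(a) For every $\epsilon$, there is a matrix of rank two for which $f(x)=\tanh\beta x$ fails (2) at every $\beta>0$.*

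*(b) If $\epsilon>\epsilon_*(r)$, the response $f=\operatorname{sign}/\sqrt\epsilon$ satisfies (2) for every matrix of rank at most $r$.*

*(c) If $\epsilon<\epsilon_*(r)$, then for every $V$ there is a matrix of rank at most $r$ for which every response with $V$ pieces fails (2).*

*(d) $\lfloor(r+1)^2/4\rfloor\le\epsilon_*(r)\le r^2$.*

So in the worst case, such a response can do no better than to discard the magnitudes, even when it is chosen with knowledge of $M$.

To see why local temperatures help, suppose that all rows and columns of the *full* matrix $W$ had the same norm. Then $\nu(W\circ W)=\|W\|_F^2/n^2\le r\,\nu(W)^2$, which suggests a threshold of order $r$. We must show that a scaling learned from the sample retains enough of this property.

## IV. Analysis of performance in detection

We first locate the transition for a single temperature. We then show that fitted temperatures carry over to the unseen entries, and study the Bethe Hessian with true and with random signs.

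### A. The worst-case transition for a single temperature

*Proof of Theorem 2(a).* Let $S=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, take an integer $T\ge8\epsilon$, and set $M=S\otimes(2^{a+b})_{1\le a,b\le T}$. With $G_{ab}=\tanh(\beta2^{a+b})$, we have $\mu_f=\nu(G)/\sqrt2$ and $\lambda_f=\nu(G\circ G)$.

Since $\tanh x\,(1-\tanh x)\le\min(x,2e^{-2x})$, every row and column sum of the nonnegative matrix $G-G\circ G$ is at most $3$. Hence $\mu_f\le(\lambda_f+3/T)/\sqrt2$. If $\epsilon\lambda_f\le1$, then $\epsilon\mu_f\le11/(8\sqrt2)<1$. ∎

*Proof of (b).* As $\epsilon_*(r)\ge1$, this $f$ is a response. It gives $\epsilon\lambda_f=1$ and $\epsilon\mu_f=\sqrt\epsilon\,\nu(\operatorname{sign}M)>1$. ∎

*Proof of (c).* Choose an $n_0\times n_0$ matrix $M^0$ of rank at most $r$, with no zero entry, whose sign matrix $S$ satisfies $\epsilon\,\nu(S)^2<1$. Let $h\ge1$ be an integer such that the ratio of any two of its magnitudes is at most $2^h$. Set $M=M^0\otimes(2^{a+b})_{1\le a,b\le T}$.

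Let $f$ have $V$ pieces, and let $F$ be the maximum of $|f|$ over the entries of $M$. Block $(x,y)$ of $f(M)$ is $S_{xy}G^{xy}$, where $G^{xy}_{ab}=f(2^{a+b}|M^0_{xy}|)$. Let $G$ be the $G^{xy}$ of smallest Frobenius norm. Testing $f(M)\circ f(M)$ on constant vectors, and then on a single entry, gives

$$\nu(G)^2\le\frac{\|G\|_F^2}{T^2}\le\frac{\|f(M)\|_F^2}{(n_0T)^2}\le\lambda_f,\qquad\frac{F^2}{n_0T}\le\lambda_f .$$

Each absolute row or column sum of $G^{xy}-G$ is at most $\sum_{c=2}^{2T}|f(2^cu)-f(2^cu')|$, for two magnitudes $u,u'$ of $M^0$. Within one residue class of $c$ modulo $h$, the intervals between $2^cu$ and $2^cu'$ have disjoint interiors. The variation of $f$ along the ordered magnitudes of $M$ is at most $4VF$. The sum is therefore at most $4hVF$, and

$$\mu_f\le\nu(S\otimes G)+\frac{4hVF}T\le\Big(\nu(S)+4hV\sqrt{n_0/T}\Big)\sqrt{\lambda_f}.$$

For $T$ large, independently of $f$, this gives $\epsilon\mu_f^2\le\lambda_f$. Then $\epsilon\lambda_f\le1$ implies $\epsilon\mu_f\le1$. ∎

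*Proof of (d).* Forster's theorem [11] states that an $a\times b$ matrix $M$ of rank at most $r$ with no zero entry satisfies $\|\operatorname{sign}M\|\ge\sqrt{ab}/r$. This is the upper bound.

For the lower bound, we use quadratic exponents to isolate one term of a sum, a device familiar from tensor degenerations [12]. Let $k_1=\lfloor(r+1)/2\rfloor$ and $k_2=r+1-k_1$. Index rows by $(u,s)$ and columns by $(v,t)$, with integers $0\le u<k_1$, $0\le v<k_2$ and vectors $s,t\in\{\pm1\}^r$. The matrix

$$M_{(u,s),(v,t)}=\sum_{l=0}^{r-1}s_l2^{-(l-2u)^2}\cdot t_l2^{-(l-2v)^2}=4^{-(u-v)^2}\sum_{l=0}^{r-1}s_lt_l\,4^{-(l-u-v)^2}$$

has rank at most $r$. Since $2\sum_{k\ge1}4^{-k^2}<1$, the term $l=u+v$ dominates. Every entry is thus nonzero, with sign

$$s_{u+v}t_{u+v}=\sum_{u_0,v_0}\big(\mathbf 1_{u=u_0}\,s_{u_0+v_0}\big)\big(\mathbf 1_{v=v_0}\,t_{u_0+v_0}\big).$$

As $(u_0,v_0)$ varies, the first factors are orthogonal functions of the row, with mean square $1/k_1$. The second factors are orthogonal functions of the column, with mean square $1/k_2$. Hence $\nu(\operatorname{sign}M)^{-2}=k_1k_2=\lfloor(r+1)^2/4\rfloor$. ∎

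### B. Fitting the temperatures

A *level set* is a set of positions of the form $S=\{(i,j):a_ib_j|M_{ij}|>1\}$, with $a,b\in[0,\infty)^n$. The next lemma combines the symmetrization of Vapnik and Chervonenkis [13] with Chow's argument that a threshold function is determined by its first moments [14]. Counting degree sequences, in place of using the VC dimension, avoids a factor $\log r$ in Theorem 1.

**Lemma 1.** *With probability at least $1-e^{-n}$, every level set $S$ satisfies*

$$p|S|\le2|S\cap E|+50n\qquad\text{and}\qquad|S\cap E|\le2p|S|+50n .$$

*Proof.* We first claim that, for a fixed set of positions $\Delta$, the graph $S\cap\Delta$ is determined by its $2n$ degrees. We may assume $a,b>0$, since replacing zeros by small numbers leaves $S$ unchanged.

Suppose that $S\cap\Delta\ne S'\cap\Delta$ have the same degrees. The function $\ln a_i+\ln b_j+\ln|M_{ij}|$ is positive exactly on $S$, so its sum over $S\cap\Delta$ strictly exceeds its sum over $S'\cap\Delta$. The terms in $a$ and $b$ cancel, which leaves

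$$\sum_{S\cap\Delta}\ln|M_{ij}|>\sum_{S'\cap\Delta}\ln|M_{ij}| .$$

Exchanging $S$ and $S'$ gives the opposite inequality. This proves the claim.

Let $E'$ be an independent copy of $E$. Suppose that $E$ violates one of the two bounds for some $S$. A binomial median lies within $1$ of the mean. So, with conditional probability at least $1/2$, one of $|S\cap E|$ and $|S\cap E'|$ exceeds twice the other plus $48n$. By symmetry, the failure probability is at most

$$4\,\mathbb P\big(\exists S:\ |S\cap E'|>2|S\cap E|+48n\big).$$

Condition on the symmetric difference $\Delta$ of $E$ and $E'$, and put $s=|S\cap\Delta|$. Then $|S\cap E'|-|S\cap E|$ is a sum of $s$ independent uniform signs, indexed by $S\cap\Delta$. The event above forces this sum to exceed $s/3+32n$. Chernoff's bound with parameter $1/3$ gives probability at most $e^{-s/18-32n/3}$.

The degrees of $S\cap\Delta$ add up to $2s$. Summing over degree sequences therefore bounds the failure probability by

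$$4e^{-32n/3}\Big(\sum_{d\ge0}e^{-d/36}\Big)^{2n}\le4e^{-32n/3}\,37^{2n}\le e^{-n}.\qquad∎$$

Call the event of Lemma 1 *good*. For any temperatures, any sets $I$ of rows and $J$ of columns, and any $t>0$, the set $\{(i,j)\in I\times J:W_{ij}^2>t\}$ is a level set. Let $\psi_\tau(w)=\min(w^2,\tau^2)$, and integrate over $0<t<\tau^2$. On the good event we obtain

$$p\sum_{I\times J}\psi_\tau(W_{ij})\le2\sum_{E\cap(I\times J)}\psi_\tau(W_{ij})+50\tau^2n, \tag{3}$$

$$\sum_{E\cap(I\times J)}\psi_\tau(W_{ij})\le2p\sum_{I\times J}\psi_\tau(W_{ij})+50\tau^2n. \tag{4}$$

Here the temperatures, $I$, $J$ and $\tau$ may all depend on $E$.

**Lemma 2.** *If $\epsilon\theta>100$, then on the good event the algorithm finds $\theta$-balanced temperatures after $O(n\theta^{-2}(1+\ln\kappa))$ updates.*

*Proof.* First, $E$ contains a matching of size at least $(1-\theta/2)n$. Otherwise König's theorem gives a rectangle $I\times J$ disjoint from $E$ with $|I|+|J|>(1+\theta/2)n$, and hence $|I||J|\ge\theta n^2/2$. Since $M$ has no zero entry, this rectangle is a level set, and it contradicts Lemma 1.

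Suppose that step 3 has raised the temperatures $T$ times, and that step 2 has lowered the temperature of vertex $v$ a total of $h_v$ times. Each lowering decreases the total load by more than $(1-\rho)/9$. Each raising increases it by less than $(1-\rho)(1-\theta)n/(9\rho)$. The load stays nonnegative, so

$$\sum_vh_v\le\frac{36}\theta+\Big(1-\frac{3\theta}4\Big)nT. \tag{5}$$

Whenever step 3 is reached, every revealed position satisfies $\rho^{h_i+h_j-T}/\kappa\le W_{ij}^2\le1$. Thus $h_i+h_j\ge T-4\theta^{-1}\ln\kappa$. Summing over the matching gives

$$\sum_vh_v\ge(1-\theta/2)nT-4n\theta^{-1}\ln\kappa .$$

Comparison with (5) yields $T\le16\theta^{-2}(9+\ln\kappa)$, and (5) then bounds the number of lowerings. ∎

### C. Existence of a negative eigenvalue

For balanced temperatures, (3) with $\tau=1$ gives

$$\sum_{i,j}\psi_1(W_{ij})\le\sigma^2n^2,\qquad\sigma^2=51/\epsilon . \tag{6}$$

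This still permits enormous unseen entries. Low rank confines them to few rows and columns, an observation due to Kelner et al. [6]. We need a version that starts from the truncated moment (6).

**Lemma 3.** *Let $W$ be an $n\times n$ matrix of rank at most $r$ with $\sum_{i,j}\psi_1(W_{ij})\le\sigma^2n^2$, and let $\delta>0$ satisfy $8r\sigma^2\le\delta^2$. There are sets $I,J$, each omitting at most $3\delta n$ indices, and vectors $x_i,y_j\in\mathbb R^r$ such that $W_{ij}=\langle x_i,y_j\rangle$ on $I\times J$ and*

$$\sum_{i\in I}|x_i|^2,\ \sum_{j\in J}|y_j|^2\le\sqrt r\,\sigma n,\qquad|x_i|^2,\ |y_j|^2\le\sqrt r\,\sigma/\delta .$$

*Proof.* Discard the rows and columns on which the sum of $\psi_1$ exceeds $n\sigma^2/\delta$. There are at most $\delta n$ of each.

We now select pivots greedily. Given pivots $(i_1,j_1),\dots,(i_k,j_k)$, call a remaining row $i$ *quiet* if $\sum_{l\le k}\psi_1(W_{ij_l})\le1/4$, and define quiet columns likewise. If a quiet row and a quiet column meet in an entry of magnitude above $1$, take it as the next pivot. The row and column of a pivot are no longer quiet, so they are not reused.

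The $k\times k$ submatrix on the pivots has diagonal entries of magnitude above $1$, and the squares of its other entries add up to at most $k/2$. Dividing each row by its diagonal entry gives a matrix $B$ with $\operatorname{tr}B=k$ and $\|B\|_F^2\le3k/2$. Since $(\operatorname{tr}B)^2\le r\|B\|_F^2$, the process stops with $k<2r$.

By Markov's inequality, at most $4kn\sigma^2/\delta\le\delta n$ remaining rows are then not quiet, and similarly for columns. On the quiet rows and columns we have $|W_{ij}|\le1$. That submatrix has Frobenius norm at most $\sigma n$, so its singular values add up to at most $\sqrt r\,\sigma n$.

Splitting its singular value decomposition evenly between the two sides gives the vectors and the bounds on their sums. Discarding at most $\delta n$ further rows and $\delta n$ further columns gives the individual bounds. ∎

*Proof of Theorem 1(a).* Work on the good event. The algorithm stops by Lemma 2. Take any $1/2$-balanced temperatures, and apply Lemma 3 with (6) and $\delta=1/24$. This is allowed because $408r/\epsilon\le1/576$. The load of $I\times J$ is at least $n/18-6\delta n/9=n/36$.

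For $|w|\le1/3$, we have

$$\sinh^2w\le\tfrac98w^2,\qquad\tfrac12|\sinh2w|\le\tfrac98|w|, \tag{7}$$

and so $H_{vv}\le9/8$. Let $z_v$ be $x_i$ on $I$, $y_j$ on $J$, and zero elsewhere. Since $w\sinh2w\ge2w^2$,

$$\sum_{v,v'}H_{vv'}\langle z_v,z_{v'}\rangle\le\frac98\sum_v|z_v|^2-\sum_{E\cap(I\times J)}W_{ij}\sinh2W_{ij}\le\frac98\sum_v|z_v|^2-\frac n{18}.$$

The left side is at least $\lambda_{\min}(H)\sum_v|z_v|^2$, and $0<\sum_v|z_v|^2\le2\sqrt r\,\sigma n$. Hence $\lambda_{\min}(H)\le9/8-1/(36\sqrt r\,\sigma)$. It remains to note that $36\sqrt{51}<260$. ∎

### D. Positivity under random signs

The fitted couplings depend on the whole graph, so we need a norm bound that allows arbitrary magnitudes. We use the trace method with the separation of short cycles, following [15] and the treatment of randomly signed regular graphs in [16].

**Lemma 4.** *Fix $\epsilon>1$. Let the weights $(w_e)_{e\in E}$ depend on $E$ in any way, subject to $\sum_{e\ni v}w_e^2\le1$ at every vertex. Let $A$ be the symmetric adjacency matrix with these weights, multiplied by independent uniform signs. Then $\mathbb P(\|A\|>5/2)\to0$, uniformly in the choice of weights.*

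*Proof.* **Step 1: small subgraphs.** The cycle rank of a connected graph is its number of edges, minus its number of vertices, plus one. Fix $K>0$ and an integer $g>K\ln\epsilon$. We claim that, with probability tending to one, every connected subgraph of $E$ with at most $K\ln n$ edges has cycle rank at most $g$.

A counterexample contains a connected subgraph of minimum degree at least two, with $v$ vertices and $v+g$ edges for some $v$. This is a subdivision of a multigraph with at most $3g$ edges, so there are $O((\ln n)^{3g})$ isomorphism types. Each type has at most $2n^vp^{v+g}\le2n^{K\ln\epsilon-g}$ copies in expectation. The claim follows.

Condition on an $E$ that has this property for $K=4$ with a fixed $g$, and for $K=1/(2\ln\epsilon)$ with $1$ in place of $g$. Let $R=\lfloor\ln n/(6\ln\epsilon)\rfloor$. Then two vertices are joined by at most two non-backtracking walks of any given length up to $R$. Indeed, three such walks would lie in a connected graph with at most one cycle. In that graph, a non-backtracking walk is determined by its endpoints, its length and its direction around the cycle.

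**Step 2: removing backtracks.** Let $q=\lceil3\ln n\rceil$. Then $\mathbb E\operatorname{tr}A^{2q}$ is the total weight of the closed walks of length $2q$ that use every edge an even number of times.

Follow such a walk with a stack. A step that reverses the top step of the stack pops it, and any other step is pushed. The final stack is a closed non-backtracking walk $\pi$, possibly of length zero, which again uses every edge an even number of times.

Fix $\pi$ and one of the at most $4^q$ patterns of pushes and pops. A push that is later popped contributes $w_e^2$ together with its pop, and the sum over the choices of $e$ is at most $1$. Summing over these choices from last to first, and using $|w_e|\le1$, gives

$$\mathbb E\operatorname{tr}A^{2q}\le4^q\sum_\pi\ \prod_{e\in\operatorname{supp}\pi}w_e^2 .$$

**Step 3: summing over $\pi$.** The support of $\pi$ has at most $q\le4\ln n$ edges, and hence cycle rank at most $g$. Call a step *new* if its edge has not been used before, and *old* otherwise. A maximal run of new steps ends at a vertex already visited, because $\pi$ is closed and non-backtracking. Each such run raises the cycle rank, so there are at most $g$ of them.

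The old steps can then be cut into at most $g+2q/R=O(1)$ pieces of length at most $R$. Given the walk so far, a piece of known length is specified by one bit and by its endpoint, which is one of at most $q+1$ visited vertices. We label these vertices in order of first visit. There are $(\ln n)^{O(1)}$ choices for these data and for the times at which the runs begin and end.

Once these are fixed, there are $2n$ starting vertices, and summing $w_e^2$ over each new step gives a factor at most $1$. Therefore $\mathbb E\operatorname{tr}A^{2q}\le4^qn(\ln n)^{O(1)}$. By Markov's inequality,

$$\mathbb P(\|A\|>5/2\mid E)\le(16/25)^q\,n(\ln n)^{O(1)}\to0.\qquad∎$$

*Proof of Theorem 1(b).* The temperatures depend only on $E$ and the magnitudes, and they are found with probability at least $1-e^{-n}$. By (7), each row of the off-diagonal part of $H$ has Euclidean norm at most $3/8$. By Lemma 4, this part has operator norm at most $15/16$ with probability tending to one. The diagonal entries of $H$ are at least $1$, so $H$ is positive definite. ∎

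## V. Performance in reconstruction

The same temperatures supply a norm in which the matrix can be estimated, row by row.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $M$ be an $n\times n$ matrix of rank at most $r$ with no zero entry, and let $C_\eta r\le\epsilon\le n$. Given $r$, $\epsilon$ and the entries on two independent samples $E,E'$ of density $\epsilon/n$, one can compute in polynomial time a matrix $\hat M$ and weights $\gamma_j>0$ such that the following holds with probability at least $1-2e^{-n}$. There is a set $J$ of at least $(1-\eta)n$ columns for which*

$$\sum_{j\in J}\gamma_j^2(\hat M_{ij}-M_{ij})^2\le\eta\sum_{j\in J}\gamma_j^2M_{ij}^2$$

*for at least $(1-\eta)n$ rows $i$.*

The algorithm does not identify the exceptional rows and columns. The estimator is a max-norm constrained fit, analyzed with Grothendieck's inequality as in [17].

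*Proof.* Let $\delta=(51r/\epsilon)^{1/4}$, which is small when $C_\eta$ is large. All implied constants below are absolute. Run steps 1–3 on $E$ with $\theta=\delta$, halting if the bound of Lemma 2 is exceeded, and work on the good event.

Lemma 3 applies, and gives $I,J$ with $|x_i|^2,|y_j|^2\le\delta$. In particular, $|W_{ij}|\le\delta$ on $I\times J$. Let $W^\circ$ equal $W$ on $I\times J$ and zero elsewhere. It belongs to the set $\mathcal K$ of off-diagonal $n\times n$ blocks of positive semidefinite $2n\times2n$ matrices with diagonal entries at most $\delta$.

Let $F$ be $W$ with its entries clipped to $[-\delta,\delta]$, and let $B$ equal $F$ on $E'$ and zero elsewhere. By semidefinite programming, find $\hat W\in\mathcal K$ that minimizes $p\|Z\|_F^2-2\langle B,Z\rangle$ over $Z\in\mathcal K$ to within $\delta n$. Set $\hat M_{ij}=\hat W_{ij}/(\beta_i\gamma_j)$. Comparing $\hat W$ with $W^\circ$ gives

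$$p\|\hat W-F\|_F^2\le p\|W^\circ-F\|_F^2+4\sup_{Z\in\mathcal K}|\langle B-pF,Z\rangle|+\delta n. \tag{8}$$

The difference $W^\circ-F$ is supported on the discarded rows and columns, whose load is $O(\delta n)$. By (3) with $\tau=\delta$, the first term on the right of (8) is $O(\delta n)$.

For the second term, condition on $E$ and fix $s,t\in\{\pm1\}^n$. The quantity $s^{\mathsf T}(B-pF)t$ is a sum of independent centered terms bounded by $1$, with variance at most $51n$ by (6). By Bernstein's inequality, it exceeds $20n$ with probability at most $e^{-3n}$. With probability at least $1-e^{-n}$, none of the $4^n$ pairs $(s,t)$ does so. Grothendieck's inequality, whose constant is below $2$, then bounds the supremum in (8) by $40\delta n$. It follows that

$$p\|\hat W-W^\circ\|_F^2=O(\delta n). \tag{9}$$

It remains to show that few rows of $W^\circ$ are small. Let $I'$ consist of the $i\in I$ with $p\sum_{j\in J}W_{ij}^2<1/36$. By balance, the load of $I'\times J$ is at least $(|I'|-4\delta n)/9$. By (4) with $\tau=\delta$, it is at most $|I'|/18+50\delta^2n$. Hence $|I'|=O(\delta n)$.

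By (9) and Markov's inequality, all but $O(\sqrt\delta\,n)$ rows lie in $I\setminus I'$ and satisfy $p\sum_{j\in J}(\hat W_{ij}-W_{ij})^2\le\sqrt\delta/36$. For these rows,

$$\sum_{j\in J}(\hat W_{ij}-W_{ij})^2\le\sqrt\delta\sum_{j\in J}W_{ij}^2 .$$

Divide by $\beta_i^2$, and take $C_\eta$ to be a large multiple of $\eta^{-8}$. ∎

## VI. Conclusion

For matrices with no zero entry, the linear threshold of MaCBetH depends on the model. Under the stability criterion (2), a single temperature has an infinite worst-case threshold with $\tanh$ once $r\ge2$, and a quadratic one with the best piecewise monotone response. Fitting a temperature at every vertex restores detection from $O(r)$ entries per row, with no incoherence assumption.

Three questions remain. We have not shown that the number of negative eigenvalues estimates a suitable effective rank. The constant in Theorem 1 is very large, and we do not know how close it can be brought to the value $1$ predicted for Gaussian factors at large rank. Finally, our bounds determine $\epsilon_*(r)$ only within a factor of four.
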